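# Mutation-induced reversals and jumps for Moran dynamics with two strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether raising the mutation rate can change which strategy prevails in the Moran process and, if so, how often and in which direction. We consider two strategies with positive payoffs, linear fitness and symmetric mutation probability $\mu<1/2$. For every population size $N\ge4$, the more abundant strategy changes at most once as $\mu$ increases, and only in favor of the strategy with the larger payoff sum.

For coordination games with non-interchangeable strategies, the long-run state in the limit $N\to\infty$ jumps at most once. The jump always raises mean fitness, and we determine the games in which it occurs. In exactly these games, the standard diffusion approximation selects the wrong state on an interval of mutation rates. Its error is always in favor of the fitter state.

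## 1 Introduction

The use of noise to choose between equilibria goes back to the early work on stochastic game dynamics. Kandori, Mailath and Rob [9] showed that rare mutations select the risk-dominant equilibrium of a $2\times2$ coordination game. Antal, Nowak and Traulsen [1] proved that, for a large class of processes depending only on payoff differences, the more abundant strategy is the same at every mutation rate. They pointed out that the Moran process with linear fitness lies outside this class unless selection is weak, and they found no simple abundance condition for it.

For that process, the limit of rare mutation was analyzed by Fudenberg, Nowak, Taylor and Imhof [7]; see also [2]. A large population then compares the integrals of the logarithmic fitnesses, and this need not agree with risk dominance. Zhou and Qian [13] interpreted the comparison as a Maxwell construction. They also gave an example, without mutation, in which the diffusion approximation selects a different state from the Markov chain. Related failures are known in statistical physics [8].

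At a fixed positive mutation rate, Black, Traulsen and Galla [4] computed mixing times for symmetric games in a related model. DeVille and Galiardi [5] studied the bifurcations and switching times of the Moran process itself. They made two observations that motivate this paper. First, when the two payoff sums are equal, a moment expansion reveals a bias toward one strategy. Second, the diffusion and WKB quasipotentials are numerically almost identical in their examples.

We follow the outcome of the competition through the whole range $0<\mu<1/2$, at arbitrary strength of selection. We prove that the ranking of the strategies reverses at most once for each $N\ge4$, and we give an exact criterion for a reversal. For coordination games with non-interchangeable strategies, we prove that the two wells of the quasipotential exchange order at most once, always in favor of the well with higher mean fitness. Whenever they do, the diffusion approximation prefers that well strictly too early.

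The proofs start from the reflection $i\mapsto N-i$, which is used as an exact symmetry in [1]. Here the symmetry is broken, and the main tool is a differential inequality for its defect.

## 2 Model

### 2.1 Definition

We use the model of [5]. The payoff matrix is
$$
\begin{array}{c|cc}&A&B\\ \hline A&a&b\\ B&c&d\end{array}
\qquad a,b,c,d>0 .
$$
When $i$ of the $N$ individuals play $A$, we set $x=i/N$ and
$$
f_A=ax+b(1-x),\qquad f_B=cx+d(1-x),\qquad \bar f=xf_A+(1-x)f_B .
$$
In each step a parent is drawn with probability proportional to fitness. Its offspring switches type with probability $\mu\in(0,1/2)$ and replaces a uniformly chosen individual.

It is convenient to write
$$
s=2x-1,\qquad s_i=\frac{2i}N-1,\qquad \theta=1-2\mu,\qquad p(s)=\frac{xf_A-(1-x)f_B}{\bar f}.
$$
The probabilities of the steps $i\to i\pm1$ are then $\Omega_\pm(s_i)$, where
$$
\Omega_\pm(s)=\tfrac14(1\mp s)\bigl(1\pm\theta p(s)\bigr).
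$$
We denote the invariant distribution by $\pi$. Throughout, a dot denotes $\theta\,\partial/\partial\theta$. Note that $\theta$ decreases as $\mu$ increases.

Put $g(z)=\log\frac{1+z}{1-z}$ and
$$
h(s)=\log\frac{\Omega_+(s)}{\Omega_-(s)}=g(\theta p(s))-g(s).
$$
Up to additive constants, the WKB and diffusion quasipotentials of [5] are
$$
\Psi(s)=-\frac12\int_0^s h,\qquad \Phi(s)=-\frac12\int_0^s 2\tanh\frac h2 .
$$
As $N\to\infty$ with $\mu$ fixed, $\pi$ concentrates on the global minimizers of $\Psi$. The stationary law of the diffusion approximation concentrates on those of $\Phi$ (Appendix A.1).

We call a mutation rate *bistable* if the deterministic equation $dx/dt=\Omega_+-\Omega_-$ has three distinct equilibria $s_-<s_\circ<s_+$. In that case $\tau_-$ is the mean passage time from the lattice point nearest $s_-$ to the one nearest $s_+$, and $\tau_+$ is the mean time for the reverse passage.

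### 2.2 Parameter regimes

Multiplying all payoffs by a constant does not change the process. In the proofs we therefore take $a+b+c+d=2$, and we set
$$
\epsilon=\frac{a+b-c-d}2,\qquad \eta=\frac{a-b+c-d}2,\qquad k=\frac{a-b-c+d}2 .
$$
Then $a-d=\epsilon+\eta$ and $ab-cd=\epsilon-k\eta$. Moreover $p=n/v$, where
$$
n(s)=\epsilon+(1+k)s+\eta s^2,\qquad v(s)=2\bar f=1+(\epsilon+\eta)s+ks^2. \tag{2.1}
$$
We also need the identric mean
$$
I(a,b)=\exp\int_0^1\log\bigl(ax+b(1-x)\bigr)\,dx ,
$$
which equals $e^{-1}(a^a/b^b)^{1/(a-b)}$ for $a\ne b$.

A *coordination game* has $a>c$ and $d>b$, or equivalently $k>|\epsilon|$. We call it *oriented* if $\eta>0$, or if $\eta=0<\epsilon$. Exchanging the names of the strategies changes the signs of $\epsilon$ and $\eta$. Thus every coordination game can be oriented, except the interchangeable games with $a=d$ and $b=c$.

We call an oriented coordination game *tipping* if it falls under one of two cases.

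- **Case T1:** $a+b>c+d$ and $I(a,b)<I(c,d)$.
- **Case T2:** $a+b\le c+d$, and the rational function $\Theta(s)=s/p(s)$ has positive derivative somewhere in $(-1,0)$.

We will see that T2 contains every oriented game with $a+b=c+d$. These games make up Case 1.1 of [5].

### 2.3 Main results

To compare abundances, fix a function $\phi$ on $\{0,\dots,N\}$ with
$$
\phi(N-i)=-\phi(i),\qquad \phi(i)\ge0\ \text{ for } i>N/2,\qquad \phi(N)>0,
$$
and let $M(\mu)=\sum_i\phi(i)\pi_i$. The choice $\phi(i)=2i-N$ compares mean abundances. The choice $\phi(i)=\operatorname{sign}(2i-N)$ compares the probabilities of holding a majority. Define
$$
\Lambda_0=\sum_{j=1}^{N-1}\log\frac{f_A}{f_B}\Big|_{x=j/N},\qquad
\Lambda_1=2^{-N}\sum_{j=0}^N\binom Nj p(s_j).
$$

**Theorem 1.** *Let the payoffs be positive and $N\ge4$. Suppose that $a+b>c+d$, or that $a+b=c+d$ and $ab>cd$. The following hold on $0<\mu<1/2$.*

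1. *If $ab\ge cd$, then $\pi_i\ge\pi_{N-i}$ for all $i>N/2$, and $M>0$.*
2. *In every case $M$ has at most one zero, and $dM/d\mu>0$ at a zero.*
3. *Let $\phi(i)=2i-N$. If $\Lambda_0\ge0$, then $M>0$ throughout. If $\Lambda_1\le0$, then $M<0$ throughout. If $\Lambda_0<0<\Lambda_1$, then $M$ has exactly one zero $\mu_N$.*

Up to renaming the strategies, the only games omitted are those with $a+b=c+d$ and $ab=cd$. For these, the proof shows that $\pi$ is symmetric.

**Corollary 2.** *For positive payoffs, the mean abundance of $A$ is at least that of $B$ for all $N\ge4$ and all $\mu\in(0,1/2)$ if and only if*
$$
a+b\ge c+d\qquad\text{and}\qquad I(a,b)\ge I(c,d).
$$

The next two results concern large populations.

**Theorem 3.** *Consider an oriented coordination game, and let $0<\mu<1/2$.*

1. *If the game is not tipping, then $\Psi$ has a unique minimizer for every $\mu$, and this minimizer is continuous in $\mu$.*
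2. *If the game is tipping, the same holds except at one value $\mu_*\in(0,1/4)$. As $\mu$ increases through $\mu_*$, the minimizer jumps from $s_-$ to $s_+$. We have $a>d$, and at the jump*
$$\bar f(s_+)>\bar f(s_-).$$
3. *In a tipping game, $\lim_{N\to\infty}N^{-1}\log(\tau_+/\tau_-)$ has the sign of $\mu-\mu_*$ at every bistable $\mu$. In Case T1, the zero $\mu_N$ exists for large $N$, and $\mu_N\to\mu_*$.*

*The constant $1/4$ cannot be lowered.*

**Theorem 4.** *Consider an oriented coordination game, and let $0<\mu<1/2$. If the game is not tipping, then $\Phi$ and $\Psi$ have the same unique minimizer for every $\mu$. If it is tipping, there is a $\mu_D\in[0,\mu_*)$ with the following properties.*

- *For $\mu_D<\mu<\mu_*$, the unique minimizer of $\Psi$ is $s_-$, while that of $\Phi$ is the fitter state $s_+$.*
- *For $\mu\notin[\mu_D,\mu_*]$, the two quasipotentials have the same unique minimizer.*

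### 2.4 The Prisoner's Dilemma and other examples

Let $A$ be tit-for-tat and $B$ unconditional defection in a repeated Prisoner's Dilemma. Assume that the total payoffs are positive and that there are enough rounds to make both strategies evolutionarily stable. Then $a>d$ and $c>b$, so the game is oriented. By Theorem 3, increasing mutation can only produce a jump toward cooperation.

Such jumps do occur. Two rounds with temptation, reward, punishment and sucker's payoffs $15,12,4,0$ give $(a,b,c,d)=(24,4,19,8)$. This is Case T1, since $28>27$ and $I(24,4)\approx12.63<13.11\approx I(19,8)$.

In Case 1.1 of [5] we have $\epsilon=0$ and $ab-cd=-k\eta<0$. Theorem 1, with the names exchanged, shows that $B$ is more abundant for every $N\ge4$ and every $\mu<1/2$. This is an exact version of the bias observed there.

For the example $(4,1,3,2)$ of [5], the simulated mixtures appear to merge smoothly. By Section 3.2 and Theorem 3, the limiting state in fact jumps from some $x<\sqrt2-1$ to $x=1/2$. It does so at a mutation rate between $1/12$ and $(3-2\sqrt2)/2$.

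## 3 Deterministic Bifurcation Analysis

With $t=g(s)$ we have
$$
g(p(s))=t+\log\frac{f_A}{f_B}=t+\log\frac{ae^t+b}{ce^t+d}. \tag{3.1}
$$
The derivative in $t$ lies in $(0,2)$. In particular, for all positive payoffs, $p$ increases strictly from $p(-1)=-1$ to $p(1)=1$. Also $p(0)=\epsilon$.

The map $y\mapsto g(\theta\tanh(y/2))$ has derivative in $(0,\theta]$, so $dh/dt<2\theta-1$. Hence
$$
\text{bistability requires }\theta>1/2,\text{ that is, }\mu<1/4. \tag{3.2}
$$

For the rest of this section the game is an oriented coordination game. The equilibria are the roots in $(-1,1)$ of
$$
C(s)=sv-\theta n=ks^3+\bigl(\epsilon+(1-\theta)\eta\bigr)s^2+\bigl(1-\theta(1+k)\bigr)s-\theta\epsilon. \tag{3.3}
$$
Both $\Psi'$ and $\Phi'$ have the sign of $C$, and $C(-1)<0<C(1)$.

If the system is not bistable, then $C$ changes sign exactly once in $(-1,1)$. That point is the unique minimizer of both quasipotentials. If the system is bistable, the roots are simple and the local minima are $s_\pm$. For $V\in\{\Psi,\Phi\}$ we then put
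$$
\Delta_V=V(s_-)-V(s_+).
$$
Thus $V$ selects $s_+$ when $\Delta_V>0$ and $s_-$ when $\Delta_V<0$.

Let $J$ be the set of $\theta\in(0,1)$ for which the system is bistable and $s_\circ<0$.

**Lemma 5.** *If $\theta\in J$, then $\bar f(s_+)>\bar f(s_-)$ and $a>d$.*

*Proof.* By (3.3), $k(s_-+s_\circ+s_+)=-\epsilon-(1-\theta)\eta$. Together with (2.1) this gives
$$
v(s_+)-v(s_-)=(s_+-s_-)(\theta\eta-ks_\circ)>0 .
$$
If $\epsilon>0$, then $a-d=\epsilon+\eta>0$. If $\epsilon\le0$, the product of the roots is $\theta\epsilon/k\le0$, so $s_+\le0$. The sum of the roots is then negative, and $a-d\ge\epsilon+(1-\theta)\eta>0$. ∎

We now describe $J$, using the identity
$$
p(s)-s=\frac{(1-s^2)(\epsilon+ks)}{v(s)}. \tag{3.4}
$$

### 3.1 The case $a+b>c+d$

**Lemma 6.** *If $\epsilon>0$, then $J$ is the whole bistable set and has the form $(\theta_0,1)$. Both $\Delta_\Psi$ and $\Delta_\Phi$ are positive for $\theta\in J$ near $\theta_0$.*

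*Proof.* When there are three roots, their sum is negative and their product is positive. Hence $s_-<s_\circ<0<s_+$.

Since $h(0)>0$, bistability is therefore equivalent to the existence of an $s\in(-1,0)$ with $\theta p(s)<s$. This condition is open and persists when $\theta$ increases. It holds near $\theta=1$ by (3.4). So $J=(\theta_0,1)$, with $\theta_0\ge1/2$ by (3.2).

As $\theta\downarrow\theta_0$, the three roots converge to points of $(-1,1)$. At $\theta_0$ we have $h\ge0$ between the limits of $s_-$ and $s_+$, and $h(0)>0$. Thus both $\Delta_V$ have positive limits. ∎

### 3.2 The case $a+b\le c+d$

**Lemma 7.** *If $\epsilon\le0$, then $J$ is nonempty exactly in Case T2, which includes $\epsilon=0$. In that case $J$ is an open interval. Both $\Delta_\Psi$ and $\Delta_\Phi$ are positive near its lower end and negative near its upper end. Every bistable $\theta\notin J$ lies above $J$.*

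*Proof.* Here $\eta>0$. On $(-1,0)$, (3.4) gives $p(s)<s<0$, so $0<\Theta<1=\Theta(-1)$. The negative equilibria are the solutions of $\Theta(s)=\theta$. As in Lemma 5, $\theta\in J$ means that there are three distinct nonpositive roots.

Suppose $\epsilon<0$. The quartic $n^2\Theta'=(sv)'n-svn'$ has leading coefficient $k\eta>0$ and constant term $\epsilon<0$. It therefore has a positive root, and at most three negative roots. Since $\Theta'<0$ near both ends of $(-1,0)$, it changes sign there either twice or not at all.

Suppose $\epsilon=0$. Then $0$ is always an equilibrium, and
$$
\Theta(s)=\frac{1+\eta s+ks^2}{1+k+\eta s}.
$$
The derivative has the sign of $\eta s^2+2(1+k)s+\eta$. Since $0<\eta<1$, it changes sign exactly once in $(-1,0)$, from negative to positive.

Consequently $J$ is empty outside Case T2. In Case T2 there is a single maximal interval $(\sigma_1,\sigma_2)\subset(-1,0)$ on which $\Theta$ increases, with $\sigma_2=0$ when $\epsilon=0$, and
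$$
J=\bigl(\Theta(\sigma_1),\Theta(\sigma_2)\bigr).
$$
At the lower end of $J$, the roots $s_-$ and $s_\circ$ merge while $s_+$ stays apart. At the upper end, $s_\circ$ and $s_+$ merge while $s_-$ stays apart. This gives the stated signs.

Finally, at a bistable $\theta\notin J$ we have $\theta p(s)>s$ for some $s>0$. This persists when $\theta$ increases, and it is impossible in $J$. ∎

## 4 Stochastic Analysis

### 4.1 A reflection inequality

Here and in Section 4.2 the payoffs are arbitrary positive numbers. For $V\in\{\Psi,\Phi\}$ write $H=-2V'$. Then $H(s)=G_s(\theta p(s))$, where
$$
G_s(z)=g(z)-g(s)\quad\text{for }\Psi,\qquad G_s(z)=\frac{2(z-s)}{1-zs}\quad\text{for }\Phi .
$$
In both cases $G_s'>0$ and $G_{-s}(-z)=-G_s(z)$. In particular, $\dot H(s)$ has the sign of $p(s)$.

Define the reflection defect by
$$
D(s)=H(s)+H(-s)=\int_{-\theta p(-s)}^{\theta p(s)}G_s'(z)\,dz\quad(0\le s<1),\qquad D(1)=0 .
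$$
A direct computation from (2.1) gives
$$
p(s)+p(-s)=\frac{2(1-s^2)(\epsilon-k\eta s^2)}{v(s)v(-s)} .
$$
Hence, for $0\le s<1$ and every $\theta$,
$$
\operatorname{sign}D(s)=\operatorname{sign}\bigl[(1-s^2)\epsilon+s^2(ab-cd)\bigr]. \tag{4.1}
$$
When $\epsilon>0$ and $ab<cd$, the defect changes from positive to negative at the point $s_*=\sqrt{\epsilon/(k\eta)}\in(0,1)$, which does not depend on $\theta$.

**Lemma 8.** *Suppose $\epsilon>0$ and $ab<cd$. For either quasipotential there is a $\kappa=\kappa(\theta)>1$ such that*
$$
\dot D(s)\le\kappa D(s)\qquad(0\le s\le1),
$$
*with strict inequality unless $s\in\{s_*,1\}$. The function $\kappa$ is continuous, and $\kappa=1+O(\theta)$ as $\theta\to0$.*

*Proof.* Let $\chi_s(z)=(zG_s')'/G_s'$. Explicitly,
$$
\chi_s(z)=\frac{1+z^2}{1-z^2}\quad\text{for }\Psi,\qquad \chi_s(z)=\frac{1+zs}{1-zs}\quad\text{for }\Phi .
$$
Put $z_*=\theta p(s_*)>0$ and $\kappa=\chi_{s_*}(z_*)$. Then
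$$
\dot D(s)-\kappa D(s)=\int_{-\theta p(-s)}^{\theta p(s)}\bigl(\chi_s(z)-\kappa\bigr)G_s'(z)\,dz .
$$
If $0\le s<s_*$, then (4.1) and the monotonicity of $p$ give
$$
-z_*<-\theta p(-s)<\theta p(s)<z_* ,
$$
so the integrand is negative. If $s_*<s<1$, they give
$$
z_*<\theta p(s)<-\theta p(-s).
$$
Now the integrand is positive and the limits are reversed. In both cases the integral is negative. At $s_*$ and $1$, both $D$ and $\dot D$ vanish. ∎

### 4.2 The invariant distribution at finite $N$

Let $P_j=(1+\theta p(s_j))/2$ for $0\le j\le N$, and put
$$
\rho_l=\prod_{j<l}P_j\prod_{j\ge l}(1-P_j),\qquad 0\le l\le N+1 .
$$
Detailed balance gives
$$
Z\pi_i=\binom Ni\prod_{j<i}P_j\prod_{j>i}(1-P_j)=\binom Ni(\rho_i+\rho_{i+1}), \tag{4.2}
$$
where $Z>0$ is a normalizing constant.

The weights $\rho_l$ are useful because their reflection ratios involve only the defect $D$ of $\Psi$. For $l>(N+1)/2$,
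$$
L_l:=\log\frac{\rho_l}{\rho_{N+1-l}}=\sum_{j=N+1-l}^{l-1}g(\theta p(s_j))=\sum_{N/2\le j<l}{}^{\!\prime}\;D(s_j). \tag{4.3}
$$
The prime means that the term $j=N/2$, if present, is halved. Note that $L_{N+1}=L_N$. If $\epsilon=0$ and $ab=cd$, all $L_l$ vanish and $\pi$ is symmetric.

Set $\psi_l=\binom Nl\phi(l)+\binom N{l-1}\phi(l-1)$, omitting terms outside $\{0,\dots,N\}$. Then $\psi_{N+1-l}=-\psi_l$. Also $\psi_l\ge0$ for $l>(N+1)/2$, and $\psi_{N+1}>0$. By (4.2),
$$
F:=ZM=\sum_{l>(N+1)/2}\psi_l\rho_l\bigl(1-e^{-L_l}\bigr). \tag{4.4}
$$
All indices $l$ below lie in this range.

**Proof of Theorem 1.** *Part 1.* If $ab\ge cd$, then (4.1) gives $D\ge0$, with strict inequality on $(0,1)$. So all $L_l\ge0$ and $L_{N+1}>0$. Now apply (4.2) and (4.4).

In this case $p(s)+p(-s)\ge0$, strictly on $(0,1)$. Hence $\Lambda_1>0$ and, by (3.1), $\Lambda_0>0$. Parts 2 and 3 therefore hold as well, and we may assume from now on that $\epsilon>0$ and $ab<cd$.

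*Part 2.* Summing the inequality of Lemma 8 gives
$$
\dot L_l\le\kappa L_l . \tag{4.5}
$$
This is strict for $l=N$ and $l=N+1$, because for $N\ge4$ at least two grid points lie in $[0,1)$.

The terms of (4.3) are first positive and then nonpositive. Thus the indices with $L_l>0$ form an initial segment, possibly empty. The numbers $S_l=\dot\rho_l/\rho_l$ are increasing, since
$$
S_{l+1}-S_l=\theta p(s_l)\,g'(\theta p(s_l))>0 .
$$
Let $\lambda$ be the value of $S_l$ at the last index of the initial segment, or at the first index of the range if the segment is empty. Then $(S_l-\lambda)(1-e^{-L_l})\le0$ for every $l$.

Using this, (4.5), and the inequality $Le^{-L}\le1-e^{-L}$, valid for all real $L$, we obtain
$$
\dot F=\sum_l\psi_l\rho_l\Bigl[S_l\bigl(1-e^{-L_l}\bigr)+e^{-L_l}\dot L_l\Bigr]<(\lambda+\kappa)F. \tag{4.6}
$$
So $dF/d\theta<0$ at every zero of $F$. Such a function has at most one zero in an interval, and Part 2 follows.

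*Part 3.* We first compute the behavior at the two ends.

Since $P_0=1-P_N=\mu$, the weights (4.2) are of order $\mu$ at $i=0,N$ and of order $\mu^2$ elsewhere. By (3.1), $\log(\pi_N/\pi_0)=L_N\to\Lambda_0$ as $\mu\to0$. Hence
$$
\lim_{\mu\to0}M=N\tanh(\Lambda_0/2). \tag{4.7}
$$
Stationarity gives $\mathbb E_\pi[\Omega_+-\Omega_-]=0$, that is, $\mathbb E_\pi[s]=\theta\,\mathbb E_\pi[p(s)]$. As $\theta\to0$, $\pi$ tends to the binomial law with parameter $1/2$. Hence
$$
\lim_{\theta\to0}M/\theta=N\Lambda_1. \tag{4.8}
$$
Together with Part 2, these limits settle the case $\Lambda_0<0<\Lambda_1$.

Suppose $\Lambda_0\ge0$. By (4.5), $L_N$ is strictly decreasing in $\theta$ wherever it is nonpositive. Since its limit at $\theta=1$ is $\Lambda_0\ge0$, we have $L_N>0$ for all $\theta\in(0,1)$. Then every $L_l$ is positive, and $M>0$.

Finally, suppose $F(\theta_1)>0$ for some $\theta_1$. By Part 2, $F>0$ on $(0,\theta_1]$. On this interval $|\lambda+\kappa-1|\le K\theta$ for a constant $K$, because each $S_l$ is $O(\theta)$. Then (4.6) gives
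$$
\frac{d}{d\theta}\log\frac F\theta\le K .
$$
So $F/\theta$ stays bounded away from zero as $\theta\to0$. Since $Z$ has a positive limit, (4.8) forces $\Lambda_1>0$. Therefore $\Lambda_1\le0$ implies $F\le0$ everywhere, and then $F<0$ because zeros of $F$ are simple. ∎

**Proof of Corollary 2.** The limits (4.7) and (4.8) hold for all positive payoffs. As $N\to\infty$, we have $\Lambda_0/N\to\log\bigl(I(a,b)/I(c,d)\bigr)$ and $\Lambda_1\to p(0)=\epsilon$. This proves necessity.

For sufficiency, the case $ab\ge cd$ is covered by Theorem 1(1) or by symmetry. Suppose $ab<cd$. Regard the fitnesses as functions of $s$, and put
$$
\ell(s)=\log\frac{f_A(s)f_A(-s)}{f_B(s)f_B(-s)}=\ell(0)-\sum_{r\ge1}\frac{u_A^r-u_B^r}{r}\,s^{2r},
$$
where $u_A=\bigl(\frac{a-b}{a+b}\bigr)^2$ and $u_B=\bigl(\frac{c-d}{c+d}\bigr)^2$.

Since $\ell(1)<0\le\ell(0)$, we have $u_A>u_B$. So $\ell$ is even, concave, and strictly decreasing on $[0,1]$. By hypothesis
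$$\int_{-1}^1\ell=4\log\frac{I(a,b)}{I(c,d)}\ge0,$$
which forces $\ell(0)>0$, that is, $\epsilon>0$. The midpoint inequality for concave functions, followed by monotonicity, gives
$$
\frac{4\Lambda_0}N=\frac2N\sum_{j=1}^{N-1}\ell(s_j)\ \ge\ \int_{-1+1/N}^{1-1/N}\ell\ \ge\ \Bigl(1-\frac1N\Bigr)\int_{-1}^1\ell\ \ge\ 0 .
$$
Theorem 1(3) now applies. ∎

### 4.3 Selection between the wells

From here on the game is an oriented coordination game. For either quasipotential and $s>0$,
$$
\mathcal L(s):=2\bigl[V(-s)-V(s)\bigr]=\int_0^sD. \tag{4.9}
$$

**Lemma 9.** *Let $V\in\{\Psi,\Phi\}$. At a bistable $\theta\notin J$ we have $\Delta_V<0$. At a zero of $\Delta_V$ in $J$ we have $\dot\Delta_V<0$. In particular, $\Delta_V$ has at most one zero.*

*Proof.* At a bistable $\theta\notin J$ we have $\epsilon\le0<\eta$ and $s_+>0$. By (4.1), $D<0$ on $(0,1)$. So $V(-s_+)<V(s_+)$, and $s_+$ is not a global minimizer.

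Now let $\theta\in J$ and $\Delta_V=0$. Since $H(s_\pm)=0$,
$$
2\dot\Delta_V=\int_{s_-}^{s_+}\dot H .
$$
If $\epsilon\le0$, then $s_+\le0$, so $p<0$ on $(s_-,s_+)$ and the integral is negative.

Suppose $\epsilon>0$, so that $s_-<0<s_+$. Both points are global minimizers, and hence
$$
\mathcal L(s_+)\ge0\ge\mathcal L(-s_-).
$$
By (4.1) this forces $ab<cd$. The function $\mathcal L$ then increases on $(0,s_*)$ and decreases on $(s_*,1)$. It has a unique positive zero $s_c$, and
$$
s_c>s_*,\qquad s_+\le s_c\le-s_- .
$$
On $(s_+,s_c)$ we have $p>0$, so $\dot H>0$. For $s_*<s<1$ we have $p(-s)<-p(s)<0$, so $\dot H<0$ on $(s_-,-s_c)$. By Lemma 8,
$$
\int_{s_-}^{s_+}\dot H\le\int_{-s_c}^{s_c}\dot H=\int_0^{s_c}\dot D<\kappa\,\mathcal L(s_c)=0 .
$$
The last assertion follows because $J$ is an interval. ∎

**Proof of Theorem 3.** The minimizer of $\Psi$ is unique except at a zero of $\Delta_\Psi$. Since $\Psi$ is jointly continuous and $[-1,1]$ is compact, the minimizer is continuous wherever it is unique. We show that a zero exists exactly in the tipping games.

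For $\epsilon\le0$ this follows from Lemmas 7 and 9. For $\epsilon>0$, Lemma 6 shows that $\Delta_\Psi>0$ near $\theta_0$, and Appendix A.2 shows that
$$
\lim_{\theta\to1}\Delta_\Psi=\log\frac{I(a,b)}{I(c,d)} .
$$
So there is a zero in Case T1. Conversely, suppose that $\epsilon>0$ and that there is a zero. By Lemma 9, $\Delta_\Psi<0$ at a slightly larger $\theta$, where $\pi$ concentrates at $s_-<0$. Corollary 2 then forces $I(a,b)<I(c,d)$.

Call the zero $\theta_*=1-2\mu_*$. Lemma 9 gives its uniqueness and the direction of the jump. Lemma 5 gives the inequalities for $\bar f$ and for $a,d$. The bound $\mu_*<1/4$ is (3.2). This proves Parts 1 and 2.

By Lemmas 6, 7 and 9, $\Delta_\Psi$ has the sign of $\mu-\mu_*$ at every bistable $\mu$. Appendix A.1 gives $N^{-1}\log(\tau_+/\tau_-)\to\Delta_\Psi$.

In Case T1 the minimizer is negative for $\mu<\mu_*$ and positive for $\mu>\mu_*$. Thus for each small $\delta>0$ and all large $N$, we have $M(\mu_*-\delta)<0<M(\mu_*+\delta)$. By Theorem 1, $\mu_N$ exists and $|\mu_N-\mu_*|<\delta$. This proves Part 3.

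Finally, any parameters with $\epsilon=0$, $0<k<1$ and $0<\eta<1-k$ come from positive payoffs. For these, $\theta_*<\Theta(0)=1/(1+k)$, so
$$\mu_*>\frac{k}{2(1+k)}.$$
The right side tends to $1/4$ as $k\to1$. ∎

### 4.4 Comparison of quasipotentials

The diffusion approximation replaces $h$ by $2\tanh(h/2)$, which lowers both barriers. To find which state it favors, we compare the shapes of the two lobes of $h$.

**Proposition 10.** *If $\theta\in J$ and $\Delta_\Psi\ge0$, then $\Delta_\Phi>0$.*

*Proof.* If $\epsilon>0$ and $ab\ge cd$, then (4.1) and (4.9) give $\Phi(-s_-)<\Phi(s_-)$, and we are done. In every remaining case $\eta>0$.

Write $h=\log(U_+/U_-)$, where
$$
U_\pm(s)=(1\mp s)\bigl(v(s)\pm\theta n(s)\bigr).
$$
These polynomials have degree at most three and are positive on $(-1,1)$. Thus $h$ takes each value at most three times. It takes every positive value in $(-1,s_-)$ and every negative value in $(s_+,1)$. For $t>0$, each of the sets
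$$
E_+(t)=\{s\in(s_\circ,s_+):h(s)>t\},\qquad E_-(t)=\{s\in(s_-,s_\circ):h(s)<-t\}
$$
is therefore an open interval or empty. Their lengths $w_\pm(t)$ are continuous and nonincreasing, and
$$
2\Delta_\Psi=\int_0^\infty(w_+-w_-)\,dt,\qquad 2\Delta_\Phi=\int_0^\infty(w_+-w_-)\operatorname{sech}^2(t/2)\,dt. \tag{4.10}
$$

*Claim.* If $w_+(t_0)=w_-(t_0)>0$ for some $t_0>0$, then for each $t>t_0$ either $w_+(t)<w_-(t)$ or both vanish.

The two intervals at level $t_0$ are mirror images about some point $m$:
$$
E_+(t_0)=(m+y_1,m+y_2),\qquad E_-(t_0)=(m-y_2,m-y_1),\qquad 0<y_1<y_2 .
$$

We first show that $m<0$. If $\epsilon\le0$, this follows from $s_+\le0$. Suppose that $\epsilon>0$ and $m\ge0$, and let $D$ be the defect of $\Psi$. We have $h\ge-t_0$ on $(-1,m-y_2]$, which contains $-m-y_2$. Hence $D(m+y_2)\ge0$, and (4.1) gives $m+y_2\le s_*$.

Now put $\sigma=y_1-m$. Since $-\sigma<s_\circ<0$, we have $0<\sigma\le m+y_1$. Therefore $h(\sigma)\le t_0=-h(-\sigma)$. So $D(\sigma)\le0$ and $\sigma\ge s_*$. This contradicts $\sigma<m+y_2$, and so $m<0$.

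Next define a polynomial $Q$ by
$$
Q(y^2)=U_+(m+y)U_+(m-y)-U_-(m+y)U_-(m-y).
$$
For $0\le y<1+m$, it has the sign of $h(m+y)+h(m-y)$. It is a cubic, with leading coefficient
$$
-(k+\theta\eta)^2+(k-\theta\eta)^2=-4k\theta\eta<0,
$$
and it vanishes at $y_1^2$ and $y_2^2$.

At $y=1+m$, which exceeds $y_2$, we have $U_-(-1)=0$ and $U_+(-1)>0$. Also $U_+(1+2m)>0$, because $-1<m<0$. Thus $Q((1+m)^2)>0$, and the third root of $Q$ exceeds $(1+m)^2$. It follows that $Q<0$ on $(y_1^2,y_2^2)$, that is,
$$
h(m+y)<-h(m-y)\qquad(y_1<y<y_2).
$$
For $t>t_0$, the mirror image of the closure of $E_+(t)$ therefore lies in the open interval $E_-(t)$. This proves the claim.

Suppose a level $t_0$ as in the claim exists. It is then unique, so $w_+-w_-$ has constant nonzero sign on $(0,t_0)$ and is nonpositive beyond $t_0$. Since $\Delta_\Psi\ge0$, the sign on $(0,t_0)$ is positive. The weight in (4.10) is strictly decreasing, so the usual single-crossing argument (cf. [10]) gives
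$$
\Delta_\Phi>\operatorname{sech}^2(t_0/2)\,\Delta_\Psi\ge0 .
$$
If there is no such level, then $w_+-w_-$ has constant nonzero sign on the interval where $\max(w_+,w_-)>0$. This sign is positive, and again $\Delta_\Phi>0$. ∎

**Proof of Theorem 4.** For $\theta\notin J$, the two quasipotentials have the same unique minimizer, by Section 3 and Lemma 9. If the game is not tipping, then either $J$ is empty or $\Delta_\Psi>0$ on $J$, and Proposition 10 applies.

If the game is tipping, Proposition 10 gives $\Delta_\Phi>0$ for all $\theta\in J$ with $\theta\le\theta_*$. By Lemma 9, $\Delta_\Phi$ has at most one zero $\theta_D$. This zero exceeds $\theta_*$, and $\Delta_\Phi<0$ above it. If there is no zero, then $\epsilon>0$ by Lemma 7, so $J=(\theta_0,1)$, and we put $\theta_D=1$. The theorem holds with $\mu_D=(1-\theta_D)/2$, and $s_+$ is the fitter state by Lemma 5. ∎

The value $\mu_D=0$ occurs. The game $(50,5,24,24)$ is in Case T1, since $55>48$ and $I(50,5)\approx23.76<24$. By Appendix A.2,
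$$
\lim_{\theta\to1}\Delta_\Phi=2\Bigl(1-\frac{16}{15}\log\frac{74}{29}\Bigr)\approx0.0016>0 .
$$
So $\Delta_\Phi$ has no zero. In this game the diffusion approximation has no jump, and it selects the wrong state for every $\mu<\mu_*$.

## 5 Discussion

For two strategies with positive payoffs and linear fitness, we have determined how the outcome of Moran dynamics depends on a symmetric mutation rate below $1/2$. We close with three observations.

1. In quasispecies models, stronger mutation can move a population to a lower and flatter fitness peak [12]. In the coordination games considered here, a jump always goes to the fitter of the two metastable states. For repeated games this gives a way for mutation to promote cooperation with only two strategies. An effect in the same direction is known for larger strategy spaces [11].

2. A jump need not change the majority. Case T2 includes games with $\epsilon<0$ small, and then both stable mixtures lie below $x=1/2$ for $\theta\in J$. This window of bistability is separate from the one near $\mu=0$, and it is an addition to the bifurcation diagrams of [5]. Theorems 3 and 4 cover it as well.

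3. With three strategies, mutation can reorder abundances even under weak selection [3]. Our proofs use detailed balance and the single sign change in (4.1). They give no bound on the number of reversals for more strategies, for multiplayer games, or for $\mu>1/2$.

## Appendix A. Details of the asymptotics

### A.1 Large populations

These facts are standard; see [6] for background on birth–death chains. Fix $\mu$. Since $\mu\le P_j\le1-\mu$, equation (4.2) gives
$$
\log\pi_i=\log\binom Ni+\sum_{j<i}g(\theta p(s_j))+c_N+O(1),
$$
where $c_N$ does not depend on $i$. Stirling's formula, a Riemann sum and normalization yield
$$
N^{-1}\log\pi_i=-\Psi(s_i)+\min\Psi+o(1) \tag{A.1}
$$
uniformly in $i$. Thus $\pi$ concentrates on the minimizers of $\Psi$.

The diffusion approximation, with reflecting boundaries, has stationary density proportional to $e^{-N\Phi}/(\Omega_++\Omega_-)$ [5]. The denominator lies in $[\mu,1]$, so this law concentrates on the minimizers of $\Phi$.

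The mean time for the chain to pass from $j$ to $j+1$ is
$$
\frac{\pi_0+\dots+\pi_j}{\pi_j\,\Omega_+(s_j)} ,
$$
and $\mu/N\le\Omega_+(s_j)\le1$ for $j<N$. Summing between the wells and using (A.1), we get
$$
\lim_{N\to\infty}\frac{\log\tau_-}N=\max_{s_-\le s\le s_+}\Bigl[\Psi(s)-\min_{r\le s}\Psi(r)\Bigr]=\Psi(s_\circ)-\Psi(s_-).
$$
In the same way $N^{-1}\log\tau_+\to\Psi(s_\circ)-\Psi(s_+)$. Subtracting gives $N^{-1}\log(\tau_+/\tau_-)\to\Delta_\Psi$.

### A.2 Rare mutation

Consider a coordination game. As $\theta\to1$, the cubic (3.3) tends to $(s^2-1)(ks+\epsilon)$, so $s_\pm\to\pm1$. By (3.1), $h\to\log(f_A/f_B)$ pointwise. Moreover
$$
|h|\le|g(p(s))|+|g(s)|\le2|g(s)|+\max|\log(f_A/f_B)| ,
$$
and the right side is integrable on $(-1,1)$. Dominated convergence gives
$$
\Delta_\Psi\to\int_0^1\log\frac{f_A}{f_B}\,dx=\log\frac{I(a,b)}{I(c,d)},\qquad
\Delta_\Phi\to2\int_0^1\frac{f_A-f_B}{f_A+f_B}\,dx .
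$$
The first limit is the selection criterion of [7], and both appear in [13].
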